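# Steiner Forest Cost Shares That Are 8/3-Group-Strict in Expectation, and the Limits of the Unmodified Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleischer, Könemann, Leonardi, and Schäfer [*SIAM J. Comput.*, 39 (2010), pp. 3616–3632] proved that the Steiner forest algorithm of Agrawal, Klein, and Ravi is 3-strict for terminal pairs and 4-strict for terminal groups. They also gave an example that points to 8/3 as the limit for pairs. We ask whether 8/3 can be reached, and whether it can be reached for groups of arbitrary size. For the unmodified algorithm (consistent tie-breaking, no reverse deletion) the answer is no. It is 3-group-strict, but no choice of cost shares makes it better than 25/9-strict, even for pairs. For a randomized variant the answer is yes. The variant is 8/3-group-strict in expectation, and its expected cost plus the expected cost of all leave-one-out augmentations is at most 14/3 times the optimum. This yields randomized 14/3-approximation algorithms for multicast rent-or-buy and for unrooted stochastic Steiner tree in the black-box model, the latter in expected time polynomial in the input size and the inflation factor. The best published ratio that we know of is 6 for both problems.

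**Key words.** Steiner forests, primal-dual algorithms, group-strict cost shares, multicast rent-or-buy, stochastic Steiner tree

**AMS subject classifications.** 68W20, 68W25, 90C27

## 1. Introduction

An instance of the *multicast rent-or-buy* (MuRoB) *problem* consists of an undirected graph $G=(V,E)$ with edge costs $c_e\ge0$, a collection $R$ of terminal groups $g\subseteq V$ with demands $d_g>0$, and a number $M\ge1$. A solution chooses a tree spanning each group. An edge used by total demand $\lambda$ costs $c_e\min\{\lambda,M\}$: it is either rented or bought. When every group is a pair, this is the multicommodity rent-or-buy problem.

The sample-and-augment method of Gupta et al. [7] buys a Steiner forest on a random subset of the groups and rents whatever else is needed. Its performance depends on how the Steiner forest algorithm reacts to the removal of one group. Let $F$ and $F_{-g}$ be the outputs on $R$ and on $R_{-g}=R\setminus\{g\}$. Let $\mathsf{aug}_g$ be the least cost of connecting $g$ once $F_{-g}$ is contracted, and let $\mathsf{opt}_R$ be the cost of an optimal Steiner forest.

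The algorithm is *$\beta$-group-strict* if there are cost shares $\xi_g\ge0$ with $\sum_g\xi_g\le\mathsf{opt}_R$ and $\mathsf{aug}_g\le\beta\xi_g$. Equivalently,
$$\sum_{g\in R}\mathsf{aug}_g\le\beta\cdot\mathsf{opt}_R .$$
It is *$\beta$-strict* if this holds whenever all groups are pairs. For a randomized algorithm we replace $\mathsf{aug}_g$ by its mean and add the words *in expectation*. An $\alpha$-approximate, $\beta$-group-strict algorithm gives ratio $\alpha+\beta$ for MuRoB [7].

**Stochastic Steiner tree.** In the *stochastic Steiner tree* (SST) *problem*, edges may be bought at cost $c_e$ before a random group is revealed. Afterwards they cost $\sigma c_e$, where $\sigma\ge1$, and the group must be connected. We consider the black-box model without a root: the distribution can only be sampled, and the groups need not share a vertex. Gupta and Pál [9] showed that group-strictness gives ratio $\alpha+\beta$ here too.

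**Our contributions.** Let AKR denote the 2-approximation algorithm of Agrawal, Klein, and Ravi [1]. Fleischer et al. [4] assign two *witnesses* to each edge it buys, and deduce that it is 3-strict and 4-group-strict. They also give a lower bound of $8/3$ on an instance with two pairs, under the condition that the shares sum to at most $c(F)/2$.

We ask whether $8/3$ is attainable, and whether groups really cost more than pairs. Throughout, AKR breaks ties by a fixed infinitesimal perturbation of the costs and, as in [4], never deletes an edge.

THEOREM 1. AKR *is* $3$*-group-strict.*

THEOREM 2. *For every* $\gamma>0$ *there is an instance consisting of pairs on which* AKR *satisfies*
$$\sum_g\mathsf{aug}_g\ge\Big(\frac{25}{9}-\gamma\Big)\mathsf{opt}_R\qquad\text{and}\qquad c(F)+\sum_g\mathsf{aug}_g\ge\Big(\frac{43}{9}-\gamma\Big)\mathsf{opt}_R .$$

Theorem 2 puts no condition on the shares. It shows that AKR is not $8/3$-strict, so that strictness alone cannot give it the ratio $2+8/3=14/3$. A modified algorithm attains both numbers, even for groups.

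THEOREM 3. *There is a randomized polynomial-time Steiner forest algorithm that is* $3$*-approximate and* $8/3$*-group-strict in expectation, and that satisfies*
$$\mathbf E\Big[c(F)+\sum_{g\in R}\mathsf{aug}_g\Big]\le\frac{14}{3}\,\mathsf{opt}_R. \tag{1}$$

Inequality (1) is stronger than the sum of the two separate guarantees, and it is what the applications need.

COROLLARY 1. *MuRoB has a randomized polynomial-time* $14/3$*-approximation algorithm. Unrooted black-box SST has a randomized* $14/3$*-approximation algorithm whose expected running time is polynomial in the input size and* $\sigma$.

TABLE 1. *Comparison with* [4]. *The star marks a bound that assumes shares summing to at most* $c(F)/2$.

| Quantity | Fleischer et al. [4] | This paper |
|---|---|---|
| Group-strictness of AKR, upper bound | 4 | 3 |
| Strictness of AKR, lower bound | $8/3^{\star}$ | 25/9 |
| Multicast rent-or-buy | 6 | 14/3 |
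| Unrooted stochastic Steiner tree | 6 | 14/3 |

We do not determine where in $[25/9,3]$ the strictness of AKR lies, and we do not claim that $14/3$ is optimal.

**Related work.** Prolonging the growth of moats to obtain strictness is due to Gupta et al. [7], and was developed by Becchetti et al. [3] and by Gupta and Pál [9]. Our algorithm uses this device, and Lemma 6 builds on their idea that longer growth limits the cost of passing through inactive moats. Our witnesses are a recursive form of those in [4]. The degree counting and the reverse deletion used in our analysis come from Goemans and Williamson [5].

What we call families are the actively connected sets of Ahmadi et al. [2] and Gupta and Traub [10], who approximate Steiner forest within a factor below 2. Gupta and Kumar [8] obtain constant-factor cost shares for a stronger notion of strictness, in which any set of pairs may be removed.

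**Outline of paper.** Section 2 proves a counting lemma and derives Theorem 1. Section 3 presents the randomized algorithm and proves Theorem 3 and Corollary 1. Section 4 proves Theorem 2.

## 2. Group-strictness of the primal-dual algorithm

We assume that $G$ is connected and that each group has at least two terminals. We make the groups disjoint by giving each one private copies of its terminals, attached by edges of infinitesimal cost. After the perturbation, costs are positive and no two merges in a run of AKR happen at the same time.

### 2.1. Moats, links, and witnesses

AKR maintains a partition of $V$ into *moats*, initially singletons. Let $\tau_g$ be the first time at which $g$ lies in one moat, and put $\tau_v=\tau_g$ for $v\in g$. A terminal $v$ is *active* before time $\tau_v$, and a moat is active while it contains an active terminal. The *radius* $r_v(t)$ is the time that vertex $v$ has spent in active moats up to time $t$.

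An edge $uv$ between different moats becomes *tight* when $r_u+r_v=c_{uv}$, and the two moats then merge. These edges form the *tight forest*, in which every moat spans a subtree. A merge of two active moats is a *link*, and any other merge is an *absorption*. At a link, AKR buys the tight path between active terminals on the two sides.

Fix a time $t$, and call a terminal *$t$-active* if $\tau_v\ge t$. Each vertex whose moat is active just before $t$ has a *source at time $t$*, defined as follows.

* A $t$-active terminal is its own source.
* Any other such vertex once lay in a moat $U$ with no $t$-active terminal, which then merged, through an edge $pq$ with $q\in U$, with a moat containing one. All vertices of $U$ inherit the source of $p$.

The *witnesses* of a link $\ell$ through edge $xy$ at time $t$ are the sources of $x$ and $y$ at that time. Let $Q_\ell$ be the tight path between them. The output is $F=\bigcup_\ell Q_\ell$.

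LEMMA 1. *Let $g\in R$ and $t\le\tau_g$, and compare the runs on $R$ and $R_{-g}$.*

(a) *Up to time $\tau_g$, each moat of the second run lies inside a moat of the first, and moats of the first run that miss $g$ evolve identically in both. Each $h\ne g$ stays active in the second run until at least $\min\{\tau_h,\tau_g\}$.*

(b) *If $v$ has source $w\notin g$ at time $t$, then $r_v$ agrees in both runs up to time $t$, and both contain the same tight $w,v$-path by then.*

(c) *A link $\ell$ at time $t$ with no witness in $g$ also occurs at time $t$ in the second run, and $Q_\ell\subseteq F_{-g}$.*

*Proof.* Part (a) is Lemma 5 and Corollary 1 of [4].

For (b), follow the recursive definition of the source. By (a), $w$ is active until $t$ in both runs. The moat $U$ misses $g$, since the terminals of $g$ are $t$-active, so it evolves identically. By induction $r_p$ agrees as well. Hence $pq$ becomes tight at the same time, and by (a) it joins different moats. From then on $U$ grows together with $w$.

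For (c), parts (a) and (b) show that $xy$ becomes tight at time $t$ between the moats of the two witnesses, which are both active. So $F_{-g}$ connects the witnesses within the tight forest, and therefore contains $Q_\ell$. ∎

View each link as an edge between its witnesses. The links form a forest on the terminals, whose trees we call *families*. Let $\tau_D$ be the time of the last link of family $D$. Induction over the merges gives (L1) below. Properties (L2) and (L3) follow from it, because a link at time $t$ involves only $t$-active terminals.

* **(L1)** Two $t$-active terminals that share a moat at time $t$ are joined by links of time at most $t$. In particular, each group $g$ lies in a single family $D_g$.
* **(L2)** For $t<\tau_D$, the links up to time $t$ split $D$ into components that each contain an active terminal. Over all such $D$, these components correspond bijectively to the active moats. We may thus speak of the active moats *of* $D$.
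* **(L3)** At time $\tau_D$, the family lies in an inactive moat $U_D$. Every inactive moat is some $U_D$ or a single nonterminal. Terminals of two families can share a moat only after one of the families has ended.

### 2.2. Counting the links that a group must restore

Let $H_t$ be the graph on the terminals consisting of the links up to time $t$ and a clique on every group. Let $H_t^{-g}$ be the same graph without the clique on $g$. Define

* $n(t)$, the number of active moats;
* $m(t)$, the number of components of $H_t$ that contain an active terminal;
* $z(t)$, the number of families with $\tau_D>t$.

Denote their integrals over time by $Y$, $C$, and $Z$, respectively. Each active moat separates a group, so $Y\le\mathsf{opt}_R$ by weak duality. For the same reason, each component counted by $m(t)$ meets at least two active moats. Hence
$$Z\le C\le Y/2 .$$

Let $\pi_g(t)+1$ be the number of components of $H_t^{-g}$ that meet $g$. The function $\pi_g$ is nonincreasing and vanishes from time $\tau_g$ on.

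We say that $g$ *owes* a link if it contains a witness of the link and the link joins two different components of $H^{-g}$ when it appears. Let $o_g(t)$ be the number of links after time $t$ that $g$ owes.

LEMMA 2. *For every $t$,*
$$\sum_g\pi_g(t)\le n(t)-m(t)\qquad\text{and}\qquad\sum_g o_g(t)\le n(t)+m(t)-2z(t).$$

*Proof.* The bipartite incidence graph of active moats and active groups has $m(t)$ components. Deleting the node $g$ creates $\pi_g(t)$ additional ones. So in any spanning forest of this graph, $\pi_g(t)\le\deg(g)-1$. The numbers $\deg(g)-1$ sum to $n(t)-m(t)$, which proves the first bound.

Call a link *fresh* if it joins two components of $H$. There are $m(t)-z(t)$ fresh links after time $t$, and each is owed by at most two groups. A link that is owed by $g$ and is not fresh lowers $\pi_g$ by one. Thus
$$\sum_g o_g(t)\le 2\big(m(t)-z(t)\big)+\sum_g\pi_g(t).\qquad ∎$$

### 2.3. Proof of Theorem 1

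Fix $g$, and let $\Phi$ be the tight forest at time $\tau_g$. Call a link *free* if it occurs by time $\tau_g$ and has no witness in $g$. The edges on the paths of free links are also called free. By Lemma 1 they belong to $F_{-g}$.

Add to $\Phi$ a clique on every other group of $D_g$. These groups are connected in $F_{-g}$. Now examine the nonfree edges of $\Phi$ from the last one to become tight to the first, and delete an edge whenever $g$ stays connected without it. Let $A_g$ be the set of surviving nonfree edges. Then
$$\mathsf{aug}_g\le c(A_g)=\int_0^{\tau_g}\ \sum_{U\text{ active at }t}|\delta(U)\cap A_g|\;dt. \tag{2}$$
Each edge of $A_g$ lies on a path in $\Phi$ between two terminals of $D_g$. By (L2) and (L3), it therefore lies on the path of a link of $D_g$ of time at most $\tau_g$.

Fix $t<\tau_g$. Contract the moats at time $t$, the free edges, and the cliques. Each edge of $A_g$ that becomes tight after $t$ was indispensable at a moment when all edges tight by time $t$ were still present. These edges therefore form a tree in the contracted graph, and every leaf of the tree contains a terminal of $g$.

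Suppose that $k$ nodes of this tree contain active moats. All other nodes have degree at least two, so the integrand in (2) is at most $2(k-1)$. We count these $k$ nodes in two classes.

*Nodes containing an active moat of $D_g$.* The terminals of $D_g$ in these nodes belong to the component of $H^{-g}_{\tau_g}$ that contains $g$. Consider a link of this component. Either it is contracted, or its witnesses were already joined by earlier links and cliques, or it is later than $t$ and owed by $g$. So there are at most $1+o_g(t)$ such nodes.

*The remaining nodes.* Let $\nu$ be one of them. It contains no terminal of $D_g$, and hence no clique edge. Among the families with an active moat in $\nu$, let $D$ have the largest $\tau_D$. Since $\nu$ meets an edge of $A_g$, (L3) gives $t<\tau_D<\tau_g$.

Let $S_D$ be the smallest vertex set that contains $D$ and includes every time-$t$ moat, and every path of a link of time at most $\tau_D$, that it meets. Then $S_D\subseteq U_D$, and $U_D$ misses $D_g$. All the links involved are thus free, and $S_D\subseteq\nu$.

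No free link later than $\tau_D$ has a path meeting $S_D$, since its witnesses would then lie in $\nu$ and contradict the choice of $D$. Hence $\nu=S_D$. On the other hand, the path of some link of $D_g$ with time in $(\tau_D,\tau_g]$ does meet $S_D$.

It follows that the *earliest* link after $\tau_D$ whose path meets $S_D$ has a witness in $g$. This link depends only on $D$ and $t$. So each of the $z(t)$ families accounts for at most one such node for each of at most two groups.

Summing over $g$ and applying Lemma 2, the integrands in (2) total at most
$$2\Big(\sum_g o_g(t)+2z(t)\Big)\le 2n(t)+2m(t)\le3n(t).$$
The shares $\xi_g=c(A_g)/3$ therefore sum to at most $Y\le\mathsf{opt}_R$. ∎

## 3. A randomized algorithm with partially bought paths

### 3.1. The algorithm

In a *timed run*, each terminal is given a lifetime, and a moat is active until all of its terminals have expired. Simultaneous merges are processed one at a time. AKR grows the same moats as the timed run with lifetimes $\tau_v$.

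Timed runs are *monotone*: longer lifetimes give radii at least as large and moats at least as coarse at every time. Indeed, as long as the radii dominate, the moats are coarser, so every vertex growing in the original run also grows in the new one.

The *head* of a moat is its terminal of longest lifetime, with ties broken in a fixed order. A single nonterminal is its own head, with lifetime $0$. The *age* of a moat at time $t$ is the smaller of $t$ and the lifetime of its head.

The algorithm maintains a vector $x\in[0,1]^E$, initially zero. The *residual length* of edge $e$ is $(1-x_e)c_e$, and $\rho$ denotes distance under these lengths.

1. Run AKR to obtain the times $\tau_v$.
2. Perform the timed run with lifetimes $2\tau_v$, called the *doubled run*. When moats of ages $a\ge a'$ merge, take a $\rho$-shortest path between their heads. Raise $x$ on this path so that each of its residual lengths is multiplied by $(a-a')/(a+a')$.
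3. Include each edge $e$ with probability $x_e$, and return a spanning forest of the result.

Thus a merge of two active moats buys a whole path, while an absorption buys a fraction of one. We write $\tilde r_v$ and $\tilde n$ for the radii and the number of active moats in the doubled run.

LEMMA 3. *At all times, each vertex $v$ of a moat with head $u$ and age $a$ satisfies $\rho(u,v)\le a-\tilde r_v$. Moreover, $c\cdot x\le2\int\tilde n(t)\,dt$.*

*Proof.* Between merges, the age and the radii grow at the same rate. At a merge through $pq$, the heads are at distance at most
$$(a-\tilde r_p)+c_{pq}+(a'-\tilde r_q)=a+a'.$$
Step 2 spends at most $2a'$ and leaves them at distance at most $a-a'$. This preserves the invariant.

The vertex that ceases to be a head was the head of an active moat throughout $[0,a')$. A vertex ceases to be a head at most once, so the numbers $a'$ sum to at most $\int\tilde n$. ∎

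Suppose that $u$ has lifetime at least $t$ and shares a moat with $v$ at time $t$. Then $\tilde r_u(t)=t$, so $u$ is at distance zero from the head, and
$$\rho(u,v)\le t-\tilde r_v(t). \tag{3}$$
By (3) and monotonicity, each group is connected by edges with $x_e=1$. The output is therefore always feasible.

### 3.2. The cost of the forest

Call a family $D$ of the AKR run *crossed* if the path of some link later than $\tau_D$ meets $U_D$. Let $P$ be the sum of $\tau_D$ over the crossed families. Since $Z=\sum_D\tau_D$, we have $P\le Z$. The next lemma shows that only the uncrossed families make doubling more expensive.

LEMMA 4. $c\cdot x\le2(Y+Z-P)$.

*Proof.* Fix a time $t$ at which neither run has an event. Take the union of the paths $Q_\ell$ over all links later than $t$, and contract each active AKR moat to a *hot* node. The result is a forest $F_t$ with $n(t)$ hot nodes. All other nodes have degree at least two.

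A *piece* is a maximal connected subgraph of $F_t$ lying in one active moat of the doubled run. By monotonicity, every hot node belongs to a piece. Let $p(t)$ be the number of pieces, $e(t)$ the total degree of the hot nodes, and $\tilde e(t)$ the total degree of the pieces after contracting them.

Contracting subtrees of a forest does not change $\sum(\deg-2)$. Hence
$$\tilde e(t)-2p(t)+\sum_{v\text{ in no piece}}(\deg v-2)=e(t)-2n(t)+\sum_{v\text{ not hot}}(\deg v-2),$$
which gives $p(t)\le n(t)+(\tilde e(t)-e(t))/2$.

Each edge of $F$ belongs to $F_t$ until it becomes tight in AKR, so $\int e=c(F)$. An edge leaving a piece joins different moats of the doubled run, so $\int\tilde e\le c(F)$. Consequently $\int p\le Y$.

Now let $W$ be an active moat of the doubled run that contains no piece. It contains no active AKR moat. Let $D$ be the family of its head. By (L2), $U_D\subseteq W$ and $\tau_D<t<2\tau_D$.

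This family is not crossed. A crossing link later than $t$ would put a node of $F_t$ in $W$. A crossing link earlier than $t$ would put in $W$ a witness that outlives the head. Therefore
$$\tilde n(t)\le p(t)+\big|\{D\text{ not crossed}:\tau_D<t<2\tau_D\}\big|.$$
Integrating gives $\int\tilde n\le Y+Z-P$, and Lemma 3 finishes the proof. ∎

### 3.3. Two ways to reconnect a group

Fix $g$. In this subsection, $\rho$ is the final residual distance of the algorithm on $R_{-g}$, and $\mathcal B$ is its doubled run. Radii $r_v$, links, and sources still refer to AKR on $R$. Lemma 1, monotonicity, and (3) give two facts.

* **(F1)** Let $U$ be an AKR moat at some time up to $\tau_g$ that misses $g$. Let $a$ be its age with respect to the lifetimes $\tau_v$. From time $a$ on, $U$ lies in one moat of $\mathcal B$ and its vertices have radii at least $r_v(a)$. That moat is active until time $2a$. Also, each $v\in U$ is within $\rho$-distance $a-r_v(a)$ of the head of $U$.
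* **(F2)** If $v$ has source $w\notin g$ at time $t\le\tau_g$, then $\rho(v,w)\le t-r_v(t)$. The witnesses of a link that occurs by time $\tau_g$ are at $\rho$-distance zero if neither lies in $g$.

We build two trees spanning $g$, with residual costs $b'_g$ and $b''_g$. The first is cheap when $C$ is small, and the second when $C$ is large.

LEMMA 5. *There are trees with $\sum_g b'_g\le2(Y+C-2Z)+2P$.*

*Proof.* We replay AKR on $R$ until time $\tau_g$. Along the way $g$ shortens residual lengths further and pays for the total decrease. Let $V^*$ be the set of vertices on the paths of the links of $D_g$. It spans a subtree of the tight forest. We maintain two invariants at time $t$.

(i) The witnesses of each link of $D_g$ so far are at distance zero.

(ii) For each active moat $U$ of $D_g$, every $v\in U\cap V^*$ is within distance $t-r_v(t)$ of $U\cap D_g$.

By (i) and (L2), the terminals of $U\cap D_g$ are at mutual distance zero. Growth preserves both invariants, so it remains to treat the merges.

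*A link of $D_g$ at time $t$.* If $g$ does not owe it, its witnesses are already at distance zero. This follows either from (F2), or from (i) and the fact that every other group is connected. If $g$ owes it, apply (ii) to the two ends of the tight edge. The witnesses are at distance at most $2t$, and $g$ pays this amount.

*An active moat $U$ of $D_g$ absorbs a moat $U'$ through $pq$, with $p\in U$.* If $U'$ misses $V^*$, nothing is needed. If the source of $p$ is outside $g$, the vertices of $U'$ inherit it, and (F2) gives (ii).

In the remaining case $p\in V^*$, because $V^*$ is connected. Let $a$ be the age of $U'$. By (F1) and (ii), the head of $U'$ is within distance
$$(a-r_q)+c_{pq}+(t-r_p)=t+a$$
of $U\cap D_g$. Paying at most $2a$ reduces this distance to at most $t-a$, and (F1) then gives (ii). If $a>0$, then $U'=U_D$ for a crossed family $D$ with $\tau_D=a$. This moat is absorbed only once, and only the group containing the source of $p$ pays for it.

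At time $\tau_g$, the edges of length zero connect $g$. So some tree spanning $g$ had residual cost at most the total payment. Over all groups, absorptions cost at most $2P$, and links cost at most $2\int\sum_g o_g(t)\,dt$. Apply Lemma 2. ∎

LEMMA 6. *Let a link at time $t$ have witnesses $w\in g$ and $w'$. Then $\rho(w,w')\le2t$ if $w'\notin g$, and $\rho(w,w')\le4t$ if $w'\in g$.*

*Proof.* Unwind the definition of the source at both ends of the tight edge. This gives a sequence $U_0=\{w\},U_1,\dots,U_k=\{w'\}$ in which consecutive sets are joined by tight edges. Each inner set $U_i$ is a moat without $t$-active terminals that merged with a moat containing one at some time $j_i<t$. Put $j_0=j_k=0$.

Let $a_i\le j_i$ be the age of $U_i$ at time $j_i$, and let $\bar r_v=r_v(j_i)=r_v(a_i)$ for $v\in U_i$. Give $U_i$ the *position* $s_i=j_i$ if it is on the side of $w$, and $s_i=2t-j_i$ otherwise. Then
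$$a_i\le\min\{s_i,\,2t-s_i\}. \tag{4}$$

The edge $pq$ from $U_i$ to $U_{i+1}$ has cost $\bar r_p+(s_{i+1}-s_i)+\bar r_q$. Regard edges as line segments, and identify the middle part of this one with the interval $[s_i,s_{i+1}]$. A moat of $\mathcal B$ *covers* the points within distance $\tilde r_v$ of its vertices $v$ along their edges. Distinct moats cover disjoint sets of points. By Lemma 3, two points covered by one moat at time $t'$ are at residual distance at most $2t'$.

We use the following observation about $\mathcal B$. Suppose that the moat containing $U_i$ is active from time $a_i$ to time $a_i+d$, and that
$$a_l\le a_i+|s_l-s_i|\quad\text{for all }l. \tag{5}$$
Then at time $a_i+d$ this moat covers all positions within $d$ of $s_i$.

To see this, move along the sequence and show by induction that each $U_l$ in this range has joined the moat by time $a_i+|s_l-s_i|$. At that time, (5) and (F1) ensure that $U_l$ lies in one moat and has radii at least $\bar r_v$. The preceding set has by then grown across the middle part of the connecting edge, so that edge is fully covered. Afterwards the radii in $U_l$ grow at unit speed.

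If $w'\notin g$, its lifetime in $\mathcal B$ is at least $2t$. By (4), the observation applies with $i=k$ and $d=2t$. So $w$ lies in the moat of $w'$ at time $2t$, and (3) gives $\rho(w,w')\le2t$.

If $w'\in g$, consider the intervals $I_i=[s_i-a_i,s_i+a_i]$. They lie in $[0,2t]$ by (4). An interval that is maximal under inclusion satisfies (5). By (F1) and the observation, it is covered by one moat at time $2a_i$.

A connected component $J$ of $\bigcup_i I_i$ is a union of overlapping maximal intervals, each with $2a_i\le|J|$. So one moat covers $J$ at time $|J|$, and the ends of $J$ are at residual distance at most $2|J|$. The rest of $[0,2t]$ consists of parts of edges, which can be traversed at cost at most their length. In total, $\rho(w,w')\le4t$. ∎

LEMMA 7. *There are trees with $\sum_g b''_g\le4(Y-C)$.*

*Proof.* Whenever $\pi_g$ drops, say at time $t$, a link joins two components of $H^{-g}$ that both meet $g$. Take a path in $H_t^{-g}$ from a terminal of $g$ in one of them to a terminal of $g$ in the other, with no inner vertex in $g$.

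An edge of this path that avoids $g$ joins terminals at residual distance zero, by (F2) or because they belong to one group. The other edges are either a single link inside $g$, or two links with one witness in $g$ each. In both cases, Lemma 6 puts the ends of the path at distance at most $4t$.

These connections together span $g$. Their total cost is at most $4\int\pi_g(t)\,dt$. Apply Lemma 2. ∎

*Proof of Theorem 3.* Let $b_g=\min\{b'_g,b''_g\}$. For a fixed tree, the expected cost of its edges not included in Step 3 equals its residual cost. Hence $\mathbf E[\mathsf{aug}_g]\le b_g$. Combining Lemmas 5 and 7 with weights $2/3$ and $1/3$ eliminates $C$:
$$\sum_g b_g\le\frac83Y-\frac83Z+\frac43P\le\frac83\,\mathsf{opt}_R .$$
Lemma 4 gives $\mathbf E[c(F)]\le c\cdot x\le2Y+2Z\le3\,\mathsf{opt}_R$. Adding the bound of Lemma 4 to the first inequality above gives
$$c\cdot x+\sum_g b_g\le\frac{14}{3}Y-\frac23(Z+P)\le\frac{14}{3}\,\mathsf{opt}_R.\qquad ∎ \tag{6}$$

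### 3.4. Proof of Corollary 1

We follow the sampling arguments of [7, 9], keeping the two terms of (6) together. Let $x(S)$ be the vector computed on a collection $S$. For a further group $g$, let $b(S,g)$ be the value $b_g$ in the instance consisting of $S$ and $g$. The proofs of Lemmas 5 and 7 construct a tree of residual cost at most $b(S,g)$ in polynomial time. We use this tree to augment, so no Steiner tree problem has to be solved exactly.

For MuRoB, put each group into $S$ independently with probability $p_g=\min\{1,d_g/M\}$. Buy the output on $S$, and rent the missing edges for the other groups. Since $d_g(1-p_g)\le Mp_g$, the expected rent is at most
$$M\sum_g p_g\,\mathbf E\big[b(S\setminus\{g\},g)\big]=M\,\mathbf E\Big[\sum_{g\in S}b(S\setminus\{g\},g)\Big].$$
By (6), the expected total cost is at most $\frac{14}{3}M\,\mathbf E[\mathsf{opt}_S]$. The edges bought by an optimal solution, together with those it rents for the groups in $S$, connect all groups in $S$. So $M\,\mathbf E[\mathsf{opt}_S]$ is at most the optimal cost.

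For SST, let $S$ consist of a Poisson number of samples, with mean $\sigma$. Each sample is a separate group, and its pendant edges are perturbed independently. Buy the output on $S$ in the first stage. For a fresh sample $g'$, the Poisson identity $\sigma\Pr[|S|=j]=(j+1)\Pr[|S|=j+1]$ and symmetry give
$$\sigma\,\mathbf E[b(S,g')]=\mathbf E\Big[\sum_{g\in S}b(S\setminus\{g\},g)\Big].$$
By (6), the expected cost is at most $\frac{14}{3}\mathbf E[\mathsf{opt}_S]$. An optimal first stage, together with its second-stage edges for each sample, connects all groups in $S$. So $\mathbf E[\mathsf{opt}_S]$ is at most the optimal expected cost. ∎

## 4. A lower bound for the unmodified algorithm

We now prove Theorem 2. The basic block is a cell with six terminals, whose three pairs need seven edges in total for their augmentations. We join cells into three chains, and use the chains as the edges of a path that carries two interleaved pairs. Finally, we glue many copies together so that the optimum pays only about 1 per terminal.

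### 4.1. The instance

Fix an integer $N\ge1$ and a small $\epsilon>0$. For $1\le i\le N+1$, put
$$\delta_i=20^{-i}\epsilon,\qquad\theta_i(j)=1+i\epsilon+j\delta_i,$$
and let $\theta_0(10)=1$. A *sleeper* is a terminal whose mate is a leaf attached to it by an edge of cost 2. It becomes inactive at time 1, with radius 1.

A *chain* consists of a sleeper $u_0$ and cells $1,\dots,N$. Cell $i$ has three pairs of *level* $i$, namely $(s_i,\bar s_i)$, $(u_i,\bar u_i)$, and $(v_i,\bar v_i)$. Its edges are as follows.

| Edges | Cost |
|---|---|
| $s_iu_i,\ s_i\bar u_i$ | $2\theta_i(1)$ |
| $u_{i-1}u_i,\ u_{i-1}\bar u_i$ | $\theta_{i-1}(10)+\theta_i(2)$ |
| $u_iv_i,\ u_i\bar v_i,\ v_i\bar s_i$ | $2\theta_i(10)$ |

On a chain, AKR proceeds cell by cell. At time $\theta_i(1)$ it links $s_i$ with $u_i$ and $\bar u_i$. At time $\theta_i(2)$ their moat absorbs the inactive moat containing $u_{i-1}$. At time $\theta_i(10)$ three more links complete the cell, and the moat becomes inactive. Later cells add less than $\delta_i/2$ to the radii in cell $i$. Here and below, the order in which the perturbation resolves simultaneous events does not matter.

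A *copy* consists of three chains and two *top pairs* $(p_1,p_3)$ and $(p_2,p_4)$ of level $N+1$. For $j=1,2,3$, join $p_j$ to the vertex $u_0$ of chain $j$, and join $p_{j+1}$ to its vertex $u_N$. Each of these six edges costs $\theta_{N+1}(10)$ plus the final radius of its chain endpoint in the run just described.

The $18N+4$ terminals of the cells and top pairs are called *main* terminals. We add two kinds of auxiliary vertices.

* Each main pair of level $i$ gets a *detour*, a path between its terminals whose inner vertices are new sleepers. The detour has 2 edges for the $u$- and $v$-pairs, 3 edges for the $s$-pairs, and $2N+4$ edges for the top pairs. Its two end edges cost $\theta_i(14)+1$. Its inner edges cost $2+\eta$, where $0<(2N+4)\eta<\delta_{N+1}$.
* Each main terminal gets an edge of cost $1+(N+2)\epsilon$ to a nonterminal *hub* of its own.

Now take many copies. Identify corresponding hubs, and corresponding detour sleepers together with their mates, in classes of size $\Delta$. We do this so that the incidence graph of copies and shared vertices has girth at least $4N+10$.

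Such an identification exists. Take the free product of cyclic groups of order $\Delta$, one for each hub and each detour sleeper of a copy. It is residually finite [6], so it has a finite quotient in which no short nontrivial reduced word vanishes. Index the copies by the elements of this quotient, and the shared vertices by the cosets of the factors.

Finally, join all hubs by a path whose edges cost $4N+8$ each.

The hub edges, this path, and the edges from sleepers to their mates form a feasible solution. Its cost per copy is
$$(18N+4)\big(1+(N+2)\epsilon\big)+6+O(N^2/\Delta). \tag{7}$$

On the whole instance, AKR handles the chains as described. At time $\theta_{N+1}(10)$ it makes one link through each chain and stops. No detour or hub edge becomes tight. It buys five edges per cell and $N+2$ further edges per chain, at a cost of at least $36N$ per copy.

### 4.2. Removing a pair

Suppose that one main pair is removed. Every remaining main pair of level $i$ is connected by time $\theta_i(15)$, through its detour at the latest. No radius thus exceeds $\theta_{N+1}(15)$, and neither the hubs nor the two removed terminals are ever reached.

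*A $u$-pair or a $v$-pair is removed.* Its terminals are not adjacent and have different hubs. Each is at distance at least 2 from every other terminal. So the augmentation costs at least 4.

In the two remaining cases, the only detour edges bought belong to the affected copy. Indeed, the girth condition makes a pair's own detour its fastest route through the shared sleepers. Those sleepers grow by less than $\delta_{N+1}$, which is too little to reach a main terminal of another copy.

The girth condition also shows that a path leaving the affected copy and returning through a different shared vertex costs at least $4N+8$, even after the bought edges are contracted. It either uses an edge between hubs, or visits at least $2N+4$ other copies and pays at least 2 in each. It therefore suffices to consider paths inside the copy.

*A top pair is removed.* The cells are completed as before. The remaining top terminals absorb their chains, but no chain joins the two of them, so they meet through their detour. The additional growth is at most $5\delta_{N+1}$, which makes no detour edge of a cell tight.

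A path between the removed terminals must follow their own detour or cross two entire chains. In either case it uses at least $2N+4$ unbought edges of cost at least 2. The augmentation costs at least $4N+8$.

*A pair $(s_i,\bar s_i)$ is removed.* Now $u_i$ and $\bar u_i$ meet through $u_{i-1}$ at time $\theta_i(2)$, and their moat becomes inactive. Its radii fall short of those in the full run by at least $8\delta_i$. The pair $(v_i,\bar v_i)$ meets through its detour at time $\theta_i(14)$. At that time the edges $u_iv_i$ and $u_i\bar v_i$ still have slack $4\delta_i$.

Neither of these two moats is touched again. The later cells are completed on schedule, and the top pairs finish by time $\theta_{N+1}(15)$. The growth at these later levels makes up less than $\delta_i$ of the missing $8\delta_i$, and all detour edges leaving the two moats keep slack at least $3\delta_i$.

So the $u$-pair and the $v$-pair lie in different components of the output. Apart from hubs and their own detour, $s_i$ is adjacent only to the first of these pairs and $\bar s_i$ only to the second. A connecting path needs three unbought edges, and the augmentation costs at least 6.

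In total, the augmentations cost at least
$$3N(4+4+6)+2(4N+8)=50N+16$$
per copy. Compare this with (7), letting $\Delta\to\infty$ and $\epsilon\to0$, and then $N\to\infty$. The resulting lower bounds on the two ratios tend to $50/18=25/9$ and $(36+50)/18=43/9$. This proves Theorem 2. ∎
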